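\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\un}{\mathbf{1}}

\title{A Trichotomy for Planning in\\ Regularized Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning algorithms are commonly regularized by an entropy or a Kullback-Leibler divergence, although the underlying theory allows other regularizers and offers little reason to prefer one. We show that this choice determines the complexity of planning, and we classify all continuous convex regularizers that have a fully supported minimizer. The task is to estimate, from a simulator, the optimal regularized value of one state of an arbitrary stochastic Markov Decision Process with values in $[0,1]$ and a long horizon $H$. The classification depends only on the curvature of the regularizer at its minimizer. If the curvature is infinite, as for the negative entropy plus any positive multiple of the total variation, then $H^{1+o(1)}$ simulator calls suffice at every fixed accuracy, almost the cost of a single trajectory. If it is positive and finite, the cost is polynomial in $H$, with a degree that must diverge as the accuracy improves. If it is zero, no polynomial suffices. The main tool is an unbiased multiscale estimator that accounts for the few states where acting matters without scanning trajectories for them.
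\end{abstract}

\section{Introduction}

Regularization is a standard ingredient of reinforcement learning. Soft Actor Critic~\citep{haarnoja} relies on the Shannon entropy, Trust Region Policy Optimization~\citep{schulman} on a Kullback-Leibler (KL) divergence, and sparse value iteration~\citep{lee} on a Tsallis entropy. Lazy Markov Decision Processes (MDPs)~\citep{jacq} charge a fee whenever a default policy is overridden. \citet{geist} built a dynamic programming theory for all strongly convex regularizers. For a fixed regularizer, their error bounds coincide with the unregularized ones. They pointed out that such bounds cannot account for the benefits of regularization, and asked which regularizer should be used.

Here, we study both questions through the cost of planning with a simulator in an MDP of arbitrary size. Without regularization, this cost is exponential in the horizon $H$~\citep{kearns}. We prove that it is polynomial at every fixed accuracy if and only if the regularizer grows at least quadratically around its minimizer. Strong convexity at that one point is thus the exact condition for tractability. Our main result concerns a second threshold: the cost is \emph{almost linear} in $H$ at every fixed accuracy if and only if the growth is faster than quadratic. The Shannon and Tsallis entropies pass the first threshold but not the second. Adding an arbitrarily small $\ell_1$ term makes them pass both. No assumption is made on the dynamics, and there is no function approximation.

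The closest line of work starts with~\citet{grill}, who use the smoothness of regularized Bellman operators to improve the dependency on the accuracy at a fixed discount factor. We consider the other limit, in which the horizon grows. In this respect we follow~\citet{chen}, who approximate optimal stopping problems in a time polynomial in the horizon, with a degree that depends on the accuracy. We first recall the setting and state the classification. We then present two planning schemes with their analyses, followed by the lower bounds. Proofs are deferred to the appendix.

\section{Background}

This section fixes the class of regularizers and the planning problem. The action set $\A$ is finite, with $|\A|\geq 2$, and $\Delta_\A$ is the simplex over $\A$.

\subsection{Regularized MDPs}

We consider MDPs $\{\s,\A,P,r,\gamma\}$ with a finite state space of any size, and write $H=1/(1-\gamma)$. We assume that $r\geq 0$ and that the unregularized optimal value satisfies $v_*\leq 1$. This covers rewards in $[0,1-\gamma]$, as well as a single reward in $[0,1]$ per trajectory.

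A \emph{regularizer} is a continuous convex function $\Omega:\Delta_\A\to\R$ that has a minimizer $\mu$ of full support. We call $\mu$ the reference policy and normalize $\Omega(\mu)=0$, which shifts values by a known constant. If $\Omega$ is invariant under permutations of the actions, $\mu$ can be taken uniform. The case $\Omega=0$ is allowed.

Let $q_v(s,a)=r(s,a)+\gamma\E_{s'|s,a}[v(s')]$. As in~\citet{geist}, we define state-wise
\[
T_\pi v=\langle\pi,q_v\rangle,\qquad T_{\pi,\Omega}v=T_\pi v-\Omega(\pi),\qquad T_{*,\Omega}v=\max_\pi T_{\pi,\Omega}v=\Omega^*(q_v).
\]
The convex conjugate $\Omega^*$ is monotone and $1$-Lipschitz in supremum norm. The fixed points of the last two operators are $v_{\pi,\Omega}$ and $v_{*,\Omega}$. A policy $\pi_{*,\Omega}$ that is greedy for $v_{*,\Omega}$ is optimal, including among history-dependent policies.

\subsection{Planning with a simulator}

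A call to the simulator at $(s,a)$ returns $r(s,a)$ and an independent sample of $P(\cdot|s,a)$. A planner is given $\Omega$, $\gamma$, an accuracy $\epsilon$ and a state $s_0$. It must return $v_{*,\Omega}(s_0)$ within $\epsilon$, with probability at least $2/3$, in every MDP of the above class. Let $N_\Omega(H,\epsilon)$ be the smallest number of calls that allows this. Our planners only call the simulator at states they have already met. Our lower bounds hold even if $P$ is known and all states can be accessed.

\section{The Cost of a Regularizer}
\label{sec:cost}

Along a trajectory, a bounded value function has a bounded expected quadratic variation. This may come from a few large moves, or from $H$ moves of order $H^{-1/2}$. The large moves turn out to be cheap to exploit and the small ones expensive. Whether the small ones are worth exploiting depends on the shape of $\Omega$ near $\mu$.

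\subsection{Classification}

Write $\|x\|_\mu^2=\sum_a x(a)^2/\mu(a)$ and $\chi(\pi)=\|\pi-\mu\|_\mu$.

\begin{definition}[Curvature and planning exponent]
The curvature $\kappa\in[0,\infty]$ and the planning exponent of $\Omega$ are
\[
\kappa=\liminf_{\pi\to\mu}\frac{\Omega(\pi)}{\chi(\pi)^2},
\qquad
\omega_\Omega(\epsilon)=\limsup_{H\to\infty}\frac{\ln N_\Omega(H,\epsilon)}{\ln H}.
\]
\end{definition}

\begin{theorem}[Trichotomy]
\label{th:main}
For every regularizer $\Omega$, the following holds.
\begin{enumerate}[(i)]
\item If $\kappa=\infty$, then $\omega_\Omega(\epsilon)=1$ for all $\epsilon\in(0,\frac12)$.
\item If $0<\kappa<\infty$, then $\omega_\Omega(\epsilon)<\infty$ for all $\epsilon\in(0,\frac12)$, and $\omega_\Omega(\epsilon)\to\infty$ as $\epsilon\to0$.
\item If $\kappa=0$, then $\omega_\Omega(\epsilon)=\infty$ for all $\epsilon\in(0,\frac12)$.
\end{enumerate}
\end{theorem}

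For example, $\tau\kl(\pi\|\mu)$ has $\kappa=\tau/2$, and the negative Tsallis entropy $\frac\tau2\|\pi\|_2^2$ has $\kappa=\tau/(2|\A|)$. Both are in case~(ii), at every temperature $\tau>0$. The strongly convex regularizer $\tau\kl(\pi\|\mu)+\lambda\|\pi-\mu\|_1$ is in case~(i) for every $\lambda>0$. So is $\lambda(1-\min_a\pi(a)/\mu(a))$, which describes a lazy MDP with default policy $\mu$. The family $\|\pi-\mu\|_2^p$ goes through the three cases, for $1\leq p<2$, $p=2$ and $p>2$.

The theorem concerns the dependency on $H$ for fixed $\Omega$ and $\epsilon$, and the constants in our upper bounds are very large. Also, each regularizer defines its own objective. Those of case~(i) keep the benefit of a bounded number of well-timed decisions, and give up that of many tiny ones.

\subsection{Basic properties}

For the upper bounds, it is convenient to work on a \emph{tree problem}. Its nodes are the histories of an undiscounted MDP of horizon $n$, and its only reward is a payoff $f\in[0,1]$ observed at the leaves. Value functions equal $f$ at the leaves. At inner nodes, the operators are defined as before, with $q_v(s,a)=\E_{s'|s,a}[v(s')]$.

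\begin{prop}
\label{prop:tree}
Let $R\geq2$. To any MDP and state $s_0$ corresponds a tree problem of depth $n=\lceil H\ln R\rceil$, with regularizer $\Omega/R$, such that each transition costs at most one call and
\[
|v_{*,\Omega}(s_0)-R\,v_{*,\Omega/R}(\mathrm{root})|\leq 2/R.
\]
A policy of the tree, followed by $\mu$, has a regularized value in the MDP at least $R$ times its value in the tree.
\end{prop}

Scaling $\Omega$ does not change its case in Thm.~\ref{th:main}. Until Sec.~\ref{sec:lower}, we therefore consider tree problems and write $\Omega$ for their regularizer. \emph{Constants never depend on $n$, on the tree or on the node.} For a function $\rho$ of the inner nodes, extended by zero at the leaves, let
\[
[G_\pi\rho](s)=\E_\pi\Big[\sum_{t\geq0}\rho(s_t)\,\Big|\,s_0=s\Big],\qquad G=G_\mu,
\]
where a trajectory stays at its leaf once there. For any $v$ equal to $f$ at the leaves, telescoping gives
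\begin{equation}
\label{eq:pdl}
v_{\pi,\Omega}-v=G_\pi(T_{\pi,\Omega}v-v).
\end{equation}
We measure how much the action matters at a node by
\[
\sigma_v^2(s)=\var_{a\sim\mu}\,q_v(s,a)\qquad\text{and}\qquad g_v=T_{*,\Omega}v-T_\mu v.
\]

\begin{prop}
\label{prop:basic}
If $\kappa>0$, then $\Omega\geq c\chi^2$ for some $c>0$. Set $\Lambda=e^{1/c}$, $C_0=c^2\Lambda^2$ and $C_1=2C_0(1+1/c)$. Any $v$ with values in $[0,1]$ such that $v\leq T_{*,\Omega}v$ has the following properties.
\begin{enumerate}[(i)]
\item Quadratic gain: $0\leq g_v\leq\sigma_v^2/(4c)$.
\item Bounded energy: $G\sigma_v^2\leq C_0$ and $G_{\pi_{*,\Omega}}\sigma_v^2\leq C_1$.
\item Persistence: if also $T_\mu v\leq v$, then for all $x\in[0,1]$ and $t\geq0$,
\[
|v(s)-x|\leq\Lambda\,\E_\mu\big[|v(s_t)-x|\,\big|\,s_0=s\big].
\]
\end{enumerate}
\end{prop}

The last property says that once the value has moved away from $x$, it is still away from $x$ at any given later time, with a probability that does not depend on the delay.

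\subsection{Related works}

Planning at a cost independent of the number of states goes back to sparse sampling~\citep{kearns}. For a fixed discount factor, \citet{grill} obtain $\tilde O(\epsilon^{-4})$ calls with smooth regularized operators, an approach taken to second order by~\citet{dam}. Multilevel Monte Carlo gives bounds polynomial in $1/\epsilon$ without regularization~\citep{beck} and, with entropy regularization, for general action spaces~\citep{meunier}. These results do not give polynomial bounds in $H$.

The exponential change of variable behind Prop.~\ref{prop:basic} is classical for backward equations with quadratic growth~\citep{kobylanski}. We combine it with the moment argument of~\citet{khasminskii}.

\section{Mirror Descent for Positive Curvature}
\label{sec:md}

An iteration of policy iteration can be simulated by rollouts that call the previous iteration at each step. This multiplies the cost by a polynomial in $n$, so we need a number of iterations independent of $n$. Starting from $\pi_0=\mu$, consider
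\begin{equation}
\label{eq:md}
\begin{cases}
v_k=v_{\pi_k,\Omega}\\[2pt]
\pi_{k+1}=\argmax_\pi\big\{\langle\pi,q_{v_k}\rangle-\Omega(\pi)-\frac1{2\alpha}\|\pi-\pi_k\|_\mu^2\big\}.
\end{cases}
\end{equation}

\subsection{Related algorithms}

Scheme~\eqref{eq:md} is the mirror descent scheme of~\citet{geist}, with full evaluation, a Euclidean divergence and an additional fixed regularizer. Such combinations are studied by~\citet{lan} and~\citet{zhan}. We use the composite regret bound of~\citet{duchi}, summed along the optimal trajectory as in~\citet{evendar}. It is Prop.~\ref{prop:basic} that removes the horizon from this sum.

\subsection{Analysis}

\begin{theorem}
\label{th:md}
If $\kappa>0$, then $K$ iterations of scheme~\eqref{eq:md} with $\alpha=1/\sqrt K$ give
\[
0\leq v_{*,\Omega}-v_K\leq\frac{C_1+1/c}{2\sqrt K}.
\]
\end{theorem}

\begin{cor}
\label{cor:poly}
If $\kappa>0$, then $v_{*,\Omega}$ can be estimated at any node to any fixed accuracy, with probability at least $3/4$, using $n^{O(1)}$ calls.
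\end{cor}

The degree grows with $K$, since each rollout makes recursive estimates at all of its $n$ steps. The next section avoids this.

\section{Sparse Interventions for Infinite Curvature}
\label{sec:sparse}

Suppose that the agent must follow $\mu$ except at $j$ steps at most, chosen adaptively. At each such \emph{intervention}, it plays any $\pi$ and pays $\Omega(\pi)$ plus a fee $\delta>0$. The optimal values $w_j$ of these problems satisfy
\begin{equation}
\label{eq:budget}
w_0=v_{\mu,\Omega},\qquad w_j=\max(T_\mu w_j,\,o_j)\quad\text{with}\quad o_j=T_{*,\Omega}w_{j-1}-\delta.
\end{equation}
We have $0\leq w_{j-1}\leq w_j\leq v_{*,\Omega}\leq1$, and therefore $T_\mu w_j\leq w_j\leq T_{*,\Omega}w_j$. When $\kappa>0$, all of Prop.~\ref{prop:basic} thus applies to each $w_j$.

We cannot afford to simulate the corresponding policies, as they test at every step whether to intervene. Instead, we look for $w_j$ in the form $w_0+G\rho$, that is, as the value of the \emph{reference} policy for an additional reward $\rho$. Starting from $\rho_0=0$, let
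\begin{equation}
\label{eq:proj}
\rho_{i+1}=\operatorname{clip}_{[0,\,\bar\rho]}\big(\rho_i-\alpha(w_0+G\rho_i-o_j)\big)
\quad\text{with}\quad\bar\rho=(g_{w_{j-1}}-\delta)_+.
\end{equation}
Each $\rho_i$ vanishes except at nodes where the action matters substantially. A trajectory meets $O(1)$ such nodes on average, but nothing marks them. The difficulty is to estimate $G\rho_i$ without testing the $n$ nodes of a trajectory.

\subsection{Related algorithms}

Eq.~\eqref{eq:budget} is the classical reduction of impulse control to iterated optimal stopping~\citep{bensoussan}. Scheme~\eqref{eq:proj} is the projection method for strongly monotone variational inequalities~\citep{lions}, applied to the operator $G$. The expansion of~\citet{chen} also solves stopping problems by nested expectations under a fixed measure, but it makes a recursive estimate at every time step.

Bisection with rollouts is a known heuristic for locating a decisive step, for instance in reasoning traces~\citep{luo}. It is not sufficient here: the value can move and come back between two tested nodes, and these missed events can carry a constant fraction of $G\rho_i$. We compensate for them by resampling and inverse probability weighting~\citep{horvitz} at every scale.

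\subsection{Analysis}

First, a bounded number of interventions is enough. This is the only step where the curvature has to be large.

\begin{lemma}
\label{lemma:few}
If $\kappa>M>0$, there are $\delta>0$ and $k$, depending only on $\Omega$ and $M$, such that $v_{*,\Omega}-w_k\leq C_1/M$.
\end{lemma}

Next, scheme~\eqref{eq:proj} converges at a rate independent of $n$.

\begin{lemma}
\label{lemma:proj}
Let $\kappa>0$, $C=\max(1,C_0/(4c\delta))$ and $\alpha=1/(2C^2)$. Then
\[
\|w_0+G\rho_i-w_j\|_\infty\leq C(1-\alpha/2)^{i/2}.
\]
\end{lemma}

To keep track of costs, we use the following notion. It applies to a function specified on all tree problems at once, such as $w_j$ or $\rho_i$.

\begin{definition}[Cheap function]
A uniformly bounded function $\varphi$ is cheap if, for all $\eta,\zeta>0$, there is a procedure that, given any node $s$, returns $\varphi(s)$ within $\eta$ with probability at least $3/4$, using $O(n^{1+\zeta})$ calls.
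\end{definition}

The following lemma is the main step of the analysis.

\begin{lemma}
\label{lemma:key}
Let $\kappa>0$ and let $\beta>0$ be a constant. Let $v$ take values in $[0,1]$, with $T_\mu v\leq v\leq T_{*,\Omega}v$. Let $\rho$ take values in $[-1,1]$ and vanish wherever $\sigma_v^2<\beta$. If $v$ and $\rho$ are cheap, then $G\rho$ is cheap.
\end{lemma}

The estimator cuts a trajectory into about $n^{1/m}$ pieces, recursively over $m$ scales. It only opens a piece if $v$ differs noticeably between its endpoints, which happens for $O(1)$ pieces on average. A piece that contains a relevant event may thus be discarded. However, by persistence, the part of the piece that follows the first noticeable move had a constant probability of leaving the piece visible. We multiply by an unbiased estimate of the inverse of this probability. We also redraw that part before looking inside, so that the selection does not distort what we find there.

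Combining the three lemmas gives the almost linear bound.

\begin{theorem}
\label{th:cheap}
If $\kappa>0$, then $w_j$ is cheap for all fixed $j$ and $\delta$. If $\kappa=\infty$, then $v_{*,\Omega}$ is cheap.
\end{theorem}

Back to discounted MDPs, the same estimates can be used to act.

\begin{cor}
\label{cor:control}
If $\kappa=\infty$, then for all $\epsilon,\zeta>0$ there is a history-dependent policy that makes $O(H^{1+\zeta})$ calls per step and whose regularized value at $s_0$ is at least $v_{*,\Omega}(s_0)-\epsilon$.
\end{cor}

We also obtain a statement that involves no regularizer.

\begin{cor}
\label{cor:override}
Fix a fully supported $\mu$, an integer $k$ and $\epsilon,\zeta>0$. Consider the best unregularized value at $s_0$ among policies that override $\mu$ at no more than $k$ adaptively chosen steps. It can be estimated within $\epsilon$, with probability at least $3/4$, using $O(H^{1+\zeta})$ calls.
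\end{cor}

The exponent does not depend on $k$, although there are of the order of $H^k$ ways to place the overrides, even without adaptivity.

\section{Lower Bounds for Finite Curvature}
\label{sec:lower}

When $\kappa<\infty$, the agent can profit from a random walk with tiny increments, provided that its actions drive them. We build MDPs in which it is costly to tell whether the increments come from the actions or from the transitions, and we nest this question $k$ times.

Fix $\pi\neq\mu$ close to $\mu$, and write $h=\pi/\mu-1$ and $\chi=\chi(\pi)$, so that $\|h\|_\infty=O(\chi)$. The states form a tree, where action $a$ leads from $u$ to one of $B$ nodes $(u,a,i)$, uniformly. Each node has independent hidden labels: two uniform signs $\xi^0(u)$ and $\xi^1(u)$, and a variable $U(u)$ uniform on $[0,1]$.

After an initial step with no effect, a trajectory goes through $k$ rounds, numbered from $k$ down to $1$. Round $j$ has parameters $x_j\in(0,1)$ and $\alpha_j,\lambda_j>0$, and lasts $\lceil\lambda_j/\chi^2\rceil$ steps. Each node where a round starts has a \emph{type} in $\{0,1\}$. A score $x$ starts at $x_j$, and each transition $(u,a,u')$ multiplies it by
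\[
1+\alpha_j\xi^1(u)h(a)\ \text{ for type }1,
\qquad
1+\alpha_j\xi^0(u')h(a)\ \text{ for type }0.
\]
At the node $u$ where the round ends, its \emph{outcome} is $\un\{U(u)\leq x\}$. This is the type of the next round. The outcome of round $1$ is paid as the only reward, and the process then enters an absorbing state. The type of round $k$ is a uniform \emph{secret} bit, common to the whole tree.

The first lemma shows that the value reveals the secret.

\begin{lemma}
\label{lemma:gap}
Let $\kappa<\infty$ and $k\geq1$. There are $d>0$, round parameters, a constant $C'$ and a sequence of policies $\pi\to\mu$ with the following property. For each $\pi$, with $H=C'/\chi^2$ and $B$ large enough, there is a number $z$ such that, with probability at least $0.99$, $v_{*,\Omega}(s_0)\geq z+d/2$ if the secret is $1$ and $v_{*,\Omega}(s_0)\leq z-d/2$ otherwise. If $\kappa=0$, any $d\in(0,1)$ is possible.
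\end{lemma}

The second shows that each round hides its type. Simulating queries to an inner problem while rarely looking at its answer is a standard device in composition theorems for query complexity, see e.g.~\citet{bendavid}.

\begin{lemma}
\label{lemma:sim}
An adaptive algorithm that queries $Q$ outcomes of round $j$ on average can be simulated exactly, whatever the types of round $j$, by one that queries $O(\sqrt\chi)\,Q$ of these types on average.
\end{lemma}

\begin{theorem}
\label{th:lower}
For every regularizer and every $\epsilon<\frac12$, we have $\omega_\Omega(\epsilon)\geq1$. If $\kappa<\infty$, then with $k$ and $d$ as in Lemma~\ref{lemma:gap}, we have $\omega_\Omega(\epsilon)\geq k/4$ for all $\epsilon<d/2$.
\end{theorem}

\section{Conclusion}

We have classified regularizers by the cost of planning over long horizons. Quadratic growth at the reference policy is necessary and sufficient for a polynomial cost at every accuracy, and faster growth is necessary and sufficient for an almost linear one. This identifies a computational benefit of regularization, and a criterion under which entropic regularizers are not the best choice.

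Several questions remain open. We do not know whether the $H^{o(1)}$ overhead can be made polylogarithmic, nor how far the dependency on $\epsilon$ can be reduced, which a practical planner would require. Regularizers minimized only on the boundary of the simplex are not covered, and neither are two-player games.

\appendix

\bigskip
Appx.~\ref{appx:A} to~\ref{appx:D} contain the proofs, in the order of the statements. We use repeatedly that a median of $O(\ln(1/p))$ independent runs lowers a failure probability from $1/4$ to $p$.

\section{Proofs of section~\ref{sec:cost}}
\label{appx:A}

We first explain how the classification follows from the other results.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Prop.~\ref{prop:tree} with $R=4/\epsilon$, it is enough to solve a tree problem of depth $O(H)$ and curvature $\kappa/R$ to accuracy $\epsilon/(2R)$. Cor.~\ref{cor:poly} then gives $\omega_\Omega(\epsilon)<\infty$ if $\kappa>0$, and Thm.~\ref{th:cheap} gives $\omega_\Omega(\epsilon)\leq1$ if $\kappa=\infty$. The lower bounds follow from Thm.~\ref{th:lower}, since $k$ is arbitrary and, if $\kappa=0$, we can take $d\in(2\epsilon,1)$ for every $k$.
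\end{proof}

We now turn to the reduction to trees.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
We replace discounting by killing: after each reward, the process moves with probability $1-\gamma$ to an absorbing state without reward. Let $X$ be the total reward, and $X_n$ the reward of the first $n$ steps. Since playing $\mu$ is free, $v_{*,\Omega}(s_0)$ is the maximum over history-dependent policies of $\E[X-\sum_t\Omega(\pi_t)]$.

Given any history and action, the expected remaining reward is at most $1$. Hence, for every policy, $\E[X-X_n]\leq\gamma^n\leq1/R$ and
\[
\E[X^2]\leq2\,\E\Big[\sum_t r_t\sum_{u\geq t}r_u\Big]\leq2,
\qquad\text{so}\qquad
\E[(X-R)_+]\leq\frac{\E[X^2]}{4R}\leq\frac1R.
\]
Thus $0\leq\E[X-\min(X_n,R)]\leq2/R$ for every policy. For the reward $\min(X_n,R)$, it is optimal to play $\mu$ after time $n$. Both claims follow by taking the tree of histories of the killed process, with $f=\min(X_n,R)/R$.
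\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
If $0<M<\kappa$, there is $r_0>0$ such that $\Omega\geq M\chi^2$ whenever $\chi\leq r_0$. Convexity along the segment from $\mu$ to $\pi$ extends this to
\begin{equation}
\label{eq:growth}
\Omega(\pi)\geq M\min\big(\chi(\pi)^2,\,r_0\chi(\pi)\big)\qquad\text{for all }\pi.
\end{equation}
As $\chi$ is bounded on the simplex, $\Omega\geq c\chi^2$ for some $c>0$.

(i) By the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:gain}
0\leq g_v=\max_\pi\big\{\langle\pi-\mu,q_v\rangle-\Omega(\pi)\big\}\leq\max_\pi\big\{\chi(\pi)\sigma_v-\Omega(\pi)\big\}\leq\frac{\sigma_v^2}{4c}.
\end{equation}

(ii) We have $\Omega\geq c\chi^2\geq c\kl(\cdot\|\mu)$, so $\Omega^*(q)\leq c\ln\E_{a\sim\mu}[e^{q(a)/c}]$. Fix an inner node $s$, and write $\psi=e^{v/c}$ and $y(a)=e^{q_v(s,a)/c}$. The assumption on $v$ and Jensen's inequality give
\begin{equation}
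\label{eq:sub}
\psi(s)\leq\E_{a\sim\mu}[y(a)]\qquad\text{and}\qquad y(a)\leq\E_{s'|s,a}[\psi(s')].
\end{equation}
Since $q_v\geq0$, we have $\var_\mu y\geq\sigma_v^2(s)/c^2$. Therefore
\[
\E_\mu[\psi(s')^2\,|\,s]\geq\E_\mu[y^2]\geq\psi(s)^2+\sigma_v^2(s)/c^2.
\]
Summing along a trajectory and using $\psi\leq\Lambda$ gives $G\sigma_v^2\leq C_0$.

Let $V=\sum_t\sigma_v^2(s_t)$, from any node. We have $V^p\leq p!\sum_{t_1\leq\dots\leq t_p}\prod_i\sigma_v^2(s_{t_i})$, so successive conditioning gives $\E_\mu[V^p]\leq p!\,C_0^p$. Hence $\E_\mu[e^{V/(2C_0)}]\leq2$. Next, $v_{*,\Omega}\geq0$ and $f\leq1$ imply
\begin{equation}
\label{eq:costbound}
c\,G_{\pi_{*,\Omega}}\chi(\pi_{*,\Omega})^2\leq G_{\pi_{*,\Omega}}\Omega(\pi_{*,\Omega})\leq1.
\end{equation}
By the chain rule, the KL divergence of the trajectory law of $\pi_{*,\Omega}$ from that of $\mu$ is at most $1/c$. The inequality $\E_{P'}[F]\leq\kl(P'\|P)+\ln\E_P[e^F]$, applied to $F=V/(2C_0)$, yields $\E_{\pi_{*,\Omega}}[V]\leq2C_0(1/c+\ln2)\leq C_1$.

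(iii) Under $\mu$, $v(s_t)$ is a supermartingale, so $x-v(s)\leq\E_\mu|v(s_t)-x|$. By Eq.~\eqref{eq:sub}, $\psi(s_t)$ is a submartingale, so
\[
\frac{v(s)-x}{c}\leq e^{(v(s)-x)/c}-1\leq\E_\mu\big[e^{(v(s_t)-x)/c}-1\big]\leq\frac{\Lambda}{c}\,\E_\mu|v(s_t)-x|.\qedhere
\]
\end{proof}

\section{Proofs of section~\ref{sec:md}}
\label{appx:B}

We analyze the exact scheme first, then its simulation.

\begin{proof}[Proof of Theorem~\ref{th:md}]
Comparing $\pi_{k+1}$ with $\pi_k$ in Eq.~\eqref{eq:md} gives $T_{\pi_{k+1},\Omega}v_k\geq v_k$, so $v_{k+1}\geq v_k$ by Eq.~\eqref{eq:pdl}. Thus $0\leq v_k\leq1$ and $v_k=T_{\pi_k,\Omega}v_k\leq T_{*,\Omega}v_k$, and Prop.~\ref{prop:basic}(ii) applies to $v_k$.

Write $D_k=\|\pi_{*,\Omega}-\pi_k\|_\mu^2/(2\alpha)$. The objective in Eq.~\eqref{eq:md} is $\frac1\alpha$-strongly concave for $\|\cdot\|_\mu$. Its value at the maximizer $\pi_{k+1}$ therefore exceeds its value at $\pi_{*,\Omega}$ by at least $D_{k+1}$. Subtracting $v_k=\langle\pi_k,q_{v_k}\rangle-\Omega(\pi_k)$, we get state-wise
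\begin{align*}
T_{\pi_{*,\Omega},\Omega}v_k-v_k
&\leq D_k-D_{k+1}+\Omega(\pi_k)-\Omega(\pi_{k+1})\\
&\qquad+\langle\pi_{k+1}-\pi_k,q_{v_k}\rangle-\tfrac1{2\alpha}\|\pi_{k+1}-\pi_k\|_\mu^2\\
&\leq D_k-D_{k+1}+\Omega(\pi_k)-\Omega(\pi_{k+1})+\tfrac\alpha2\sigma_{v_k}^2.
\end{align*}
We sum over $k<K$, use $\Omega(\pi_0)=0\leq\Omega(\pi_K)$, and apply $G_{\pi_{*,\Omega}}$. Eqs.~\eqref{eq:pdl} and~\eqref{eq:costbound} give
\[
K(v_{*,\Omega}-v_K)\leq\sum_{k<K}(v_{*,\Omega}-v_k)\leq\frac1{2\alpha c}+\frac{\alpha KC_1}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By Thm.~\ref{th:md}, it suffices to estimate $v_K$ for a constant $K$. Call a function \emph{accessible} if it can be estimated at any node within any $\eta\in(0,\frac12)$, with probability at least $3/4$, using $(n/\eta)^{O(1)}$ calls. We show by induction that $\pi_k$, $\Omega(\pi_k)$ and $v_k$ are accessible. The first two are known for $k=0$.

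Assume that $\pi_k$ and $\Omega(\pi_k)$ are accessible. Run a trajectory, estimating both at each step within $\eta/n^2$ with failure probability $\eta/n^2$. The estimates are projected on $\Delta_\A$ and on $[0,\max\Omega]$. This trajectory can be coupled with a true trajectory of $\pi_k$ except with probability $O(\eta/n)$. Regularized returns are $O(n)$, so the estimated return has bias $O(\eta)$. Averaging $O(n^2/\eta^2)$ returns shows that $v_k$ and $q_{v_k}$ are accessible.

Finally, $\pi_{k+1}$ minimizes $\Omega(\pi)+\|\pi-y\|_\mu^2/(2\alpha)$, where $y(a)=\pi_k(a)+\alpha\mu(a)q_{v_k}(a)$. The minimizer is a proximal point, so it is $1$-Lipschitz in $y$. The minimum value is Lipschitz in $y$ on bounded sets, and by difference so is $\Omega(\pi_{k+1})$. Both $\pi_{k+1}$ and $\Omega(\pi_{k+1})$ are thus accessible.
\end{proof}

\section{Proofs of section~\ref{sec:sparse}}
\label{appx:C}

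We start by bounding the effects of the fee and of the limit on interventions.

\begin{proof}[Proof of Lemma~\ref{lemma:few}]
Take $r_0$ as in Eq.~\eqref{eq:growth} and $\delta=Mr_0^2/4$. Where $\sigma_v\leq Mr_0$, Eqs.~\eqref{eq:growth} and~\eqref{eq:gain} give $g_v\leq\sigma_v^2/(4M)$. Elsewhere, $\delta\leq\sigma_v^2/(4M)$. So $\min(g_v,\delta)\leq\sigma_v^2/(4M)$ everywhere.

Let $w$ be the optimal value with fee $\delta$ and no limit on the number of interventions. It takes values in $[0,1]$ and satisfies $w=\max(T_\mu w,T_{*,\Omega}w-\delta)$, that is, $T_{*,\Omega}w-w=\min(g_w,\delta)\geq0$. By Eq.~\eqref{eq:pdl} and Prop.~\ref{prop:basic}(ii),
\[
v_{*,\Omega}-w\leq G_{\pi_{*,\Omega}}\min(g_w,\delta)\leq\frac{C_1}{4M}.
\]
From any node, let $I$ be the number of interventions of a policy that achieves $w$. Then $0\leq w\leq1-\delta\E[I]$. Switching to $\mu$ after $k$ interventions does not increase the costs, and it changes the payoff with probability at most $\Pr(I>k)\leq1/(k\delta)$. Hence $w-w_k\leq1/(k\delta)$, and any $k\geq2M/(\delta C_1)$ is suitable.
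\end{proof}

The convergence of scheme~\eqref{eq:proj} comes from the strong monotonicity of $G$.

\begin{proof}[Proof of Lemma~\ref{lemma:proj}]
Let $S=\{\bar\rho>0\}$. By Prop.~\ref{prop:basic}, $\sigma_{w_{j-1}}^2\geq4c\delta$ on $S$, and so $G\un_S\leq C$.

Let $\rho=w_j-T_\mu w_j$. By Eq.~\eqref{eq:pdl}, $w_j=w_0+G\rho$. Since $w_j\geq w_{j-1}$,
\[
0\leq\rho=(o_j-T_\mu w_j)_+\leq(o_j-T_\mu w_{j-1})_+=\bar\rho\leq1.
\]
Moreover $w_j\geq o_j$, with equality wherever $\rho>0$. Thus $\rho$ is a fixed point of Eq.~\eqref{eq:proj}.

The error $e_i=\rho_i-\rho$ vanishes outside $S$. As clipping is nonexpansive,
\begin{equation}
\label{eq:err}
e_{i+1}^2\leq e_i^2-2\alpha\,e_i\,Ge_i+\alpha^2\un_S(Ge_i)^2.
\end{equation}
By the Markov property,
\[
2G(e_i\,Ge_i)=2\,\E_\mu\Big[\sum_{t\leq u}e_i(s_t)e_i(s_u)\Big]=\E_\mu\Big[\Big(\sum_te_i(s_t)\Big)^2\Big]+G(e_i^2)\geq G(e_i^2).
\]
Let $E_i=\|G(e_i^2)\|_\infty$. By the Cauchy-Schwarz inequality, $(Ge_i)^2\leq G\un_S\cdot G(e_i^2)\leq CE_i$. Applying $G$ to Eq.~\eqref{eq:err} therefore gives
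\[
E_{i+1}\leq(1-\alpha+\alpha^2C^2)E_i=(1-\alpha/2)E_i.
\]
We conclude with $E_0\leq C$ and $|Ge_i|\leq\sqrt{CE_i}$.
\end{proof}

We now construct the multiscale estimator.

\begin{proof}[Proof of Lemma~\ref{lemma:key}]
Let $S=\{\sigma_v^2\geq\beta\}$, so that $G\un_S\leq C_0/\beta$ and $G\rho$ is uniformly bounded. Fix an integer $m\geq1$, on which constants may depend, and let $b=\lceil n^{1/m}\rceil$. Set
\[
\theta_0=\beta/3,\qquad\theta_\ell=\theta_{\ell-1}/(12\Lambda)\quad(1\leq\ell\leq m),
\]
and fix $0<\eta\leq\min(1,\theta_m/8)$. Until Step~5, we assume that we can evaluate two fixed functions $\hat v$ and $\hat\rho$ such that
\begin{equation}
\label{eq:oracle}
\|\hat v-v\|_\infty\leq\eta,\qquad\|\hat\rho-\rho\|_\infty\leq2\eta,\qquad\hat\rho=0\text{ outside }S.
\end{equation}
All trajectories follow $\mu$ and stay at their leaf once there, so each costs at most $n$ calls.

\medskip\noindent\emph{Step 1: weights.}
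An \emph{$\ell$-segment} is a path $(s_0,\dots,s_{b^\ell})$, starting at any node. It is \emph{visible} if $|\hat v(s_{b^\ell})-\hat v(s_0)|\geq\theta_\ell$. A prefix $(s_0,\dots,s_t)$ is \emph{good} if
\[
\E_\mu\big[|v(s_{b^\ell})-v(s_0)|\,\big|\,s_0,\dots,s_t\big]\geq3\theta_\ell.
\]
A variable in $[0,1]$ with mean at least $3\theta_\ell$ is at least $2\theta_\ell$ with probability at least $\theta_\ell$. Since $2\eta\leq\theta_\ell$, a random completion of a good prefix is visible with some probability $p\geq\theta_\ell$.

Given a segment and a good prefix of it, draw independent completions of the prefix until one is visible, and let $J$ be their number. Define the weight
\[
W=J\cdot\un\{\text{the given segment is visible}\}.
\]
We have $\E[J]=1/p$ and $\E[J^2]\leq2/\theta_\ell^2$. If the given segment is itself a random completion of the prefix, then $\E[W\,|\,\text{prefix}]=1$.

\medskip\noindent\emph{Step 2: the estimator.}
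We define a randomized function $Y_\ell$ of an $\ell$-segment, which is zero whenever the segment is not visible.

For $\ell=0$, set $Y_0=0$ if $\hat\rho(s_0)=0$. Otherwise $s_0\in S$, and the prefix $(s_0)$ is good because
\[
\E_\mu|v(s_1)-v(s_0)|\geq\E_\mu\big[(v(s_1)-v(s_0))^2\big]\geq\sigma_v^2(s_0)\geq3\theta_0.
\]
Set $Y_0=\hat\rho(s_0)W$, with $W$ the weight for this prefix.

For $\ell\geq1$, the segment consists of $b$ consecutive $(\ell-1)$-segments, which we call its pieces. Let $t^*$ be the first multiple of $b^{\ell-1}$, at most $b^\ell$, such that
\[
|\hat v(s_{t^*})-\hat v(s_0)|\geq\theta_{\ell-1}/2.
\]
This is a stopping time. If there is no such time, no piece is visible, and we set $Y_\ell=0$. Otherwise, $|v(s_{t^*})-v(s_0)|\geq\theta_{\ell-1}/4=3\Lambda\theta_\ell$. By Prop.~\ref{prop:basic}(iii) at $s_{t^*}$ with $x=v(s_0)$, the prefix ending at $t^*$ is good. Let $W$ be the weight for this prefix. Draw one more completion of the prefix, independently. Let $Z$ be the sum of $Y_{\ell-1}$ over the $b$ pieces of this \emph{redrawn} segment, each computed with fresh randomness. Set $Y_\ell=WZ$.

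\medskip\noindent\emph{Step 3: the mean.}
We claim that, for a random $\ell$-segment starting at any node,
\begin{equation}
\label{eq:unbiased}
\E[Y_\ell]=\E_\mu\Big[\sum_{t<b^\ell}\hat\rho(s_t)\Big].
\end{equation}
For $\ell=0$, this is Step~1. Let $\ell\geq1$, and let $Z'$ be the sum of $Y_{\ell-1}$ over the pieces of the \emph{original} segment. By induction and the Markov property, $\E[Z']$ equals the right-hand side of Eq.~\eqref{eq:unbiased}.

If $t^*$ does not exist, then $Z'=0=Y_\ell$. Otherwise, condition on the prefix ending at $t^*$. The rest of the original segment is a random completion of it. So $W$ has mean one and is independent of $Z$, and $Z$ has the same law as $Z'$. Thus $\E[Y_\ell]=\E[Z']$, which proves the claim. As $b^m\geq n$, we obtain $\E[Y_m]=[G\hat\rho](s_0)$.

\medskip\noindent\emph{Step 4: second moment and cost.}
For any deterministic increasing times $t_i$, the sequence $1-v(s_{t_i})$ is a submartingale in $[0,1]$. Expanding the increments of its square gives, from any node,
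\[
\E_\mu\Big[\sum_i\big(v(s_{t_{i+1}})-v(s_{t_i})\big)^2\Big]\leq1.
\]
Over a visible piece, $v$ changes by at least $\theta_{\ell-1}/2$. Let $F$ be the number of visible pieces after $t^*$ in the redrawn segment. Then $\E[F]\leq\bar F=4/\theta_{\ell-1}^2$. The same bound holds from the end of each piece, so $\E[F^2]\leq\bar F+2\bar F^2$. The pieces that end strictly before $t^*$ are not visible, by definition of $t^*$. The redrawn segment therefore has at most $1+F$ visible pieces, and only those require a recursive computation.

Let $V_\ell$ be the largest second moment of $Y_\ell$ over all fixed input segments. Let $K_\ell$ be the largest expected number of operations, an operation being an evaluation of $\hat v$ or $\hat\rho$, or the drawing of a completion. For a fixed input, $W$ and $Z$ are independent, so
\[
V_\ell\leq\frac2{\theta_\ell^2}\,(1+3\bar F+2\bar F^2)\,V_{\ell-1},
\qquad
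K_\ell\leq O(b+1/\theta_\ell)+(1+\bar F)K_{\ell-1}.
\]
Since $V_0$ and $K_0$ are $O(1)$, we get $V_m=O(1)$ and $K_m=O(b)$.

Average $O(V_m/\eta^2)$ independent copies of $Y_m$, each on a new trajectory from the queried node $s$. By the inequalities of Chebyshev and Markov, there is $Q=O(b)$ such that, with probability at least $0.8$, this takes at most $Q$ operations and returns $[G\hat\rho](s)$ within $\eta$. The same $Q$ works for all functions satisfying Eq.~\eqref{eq:oracle}. We stop the procedure after $Q$ operations. Note that $|G\hat\rho-G\rho|\leq2\eta C_0/\beta$.

\medskip\noindent\emph{Step 5: providing $\hat v$ and $\hat\rho$.}
The first time that $\hat v$ or $\hat\rho$ is needed at a node, we estimate $v$ or $\rho$ there within $\eta$, with fresh calls and failure probability $1/(20Q)$, and we store the result. An estimate of $\rho$ of absolute value at most $\eta$ is replaced by zero. Successful estimates then satisfy Eq.~\eqref{eq:oracle}.

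For the analysis, draw the estimates for all nodes in advance, and replace those that fail by the exact values. Steps~1 to~4 apply conditionally on these corrected functions. The actual run agrees with the corrected run until it reads a failed estimate, which happens with probability at most $1/20$. So, with probability at least $3/4$, the error is at most $\eta(1+2C_0/\beta)$.

As $v$ and $\rho$ are cheap, the total number of calls is $O(n^{1/m}\,n^{1+\zeta'}\ln(n+1))$ for any $\zeta'>0$. Since $1/m$, $\zeta'$ and $\eta$ can be taken arbitrarily small, $G\rho$ is cheap.
\end{proof}

The theorem follows by induction on the number of interventions.

\begin{proof}[Proof of Theorem~\ref{th:cheap}]
Cheap functions have three closure properties.
\begin{enumerate}[(a)]
\item A fixed Lipschitz function of finitely many cheap functions is cheap.
\item If $v$ is cheap, so is $q_v(\cdot,a)$, by averaging estimates at $O(1)$ sampled successors.
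\item A limit of cheap functions, uniform over all trees and nodes, is cheap. Indeed, for a given accuracy, it is enough to estimate one fixed term of the sequence.
\end{enumerate}
The function $w_0$ is cheap, by averaging $O(1)$ payoffs. Assume that $w_{j-1}$ is cheap. Then so are $o_j$ and $\bar\rho$, by (a) and (b). Each $\rho_i$ takes values in $[0,1]$ and vanishes wherever $\sigma^2_{w_{j-1}}<4c\delta$. If $\rho_i$ is cheap, then $G\rho_i$ is cheap by Lemma~\ref{lemma:key} with $v=w_{j-1}$, and $\rho_{i+1}$ is cheap by (a). Hence $w_0+G\rho_i$ is cheap for every $i$, and $w_j$ is cheap by Lemma~\ref{lemma:proj} and (c).

If $\kappa=\infty$, Lemma~\ref{lemma:few} holds for every $M$, with the same $C_1$. By (c), $v_{*,\Omega}$ is cheap.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
By Prop.~\ref{prop:tree} and Lemma~\ref{lemma:few}, it is enough to approach $w_k$ in a tree problem. The policy keeps a counter $j$, initially $k$, and plays $\mu$ once $j=0$. While $j\geq1$, it estimates $w_j$, $o_j$ and $q_{w_{j-1}}$ at the current node within $\eta$, with total failure probability $\eta/n$. If the estimates satisfy $\hat o_j<\hat w_j-2\eta$, it plays $\mu$. Otherwise, it plays a regularized greedy policy $\pi$ for the estimate of $q_{w_{j-1}}$, and decreases $j$.

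Assume that the estimates succeed. In the first case, $o_j<w_j$, so $T_\mu w_j=w_j$. In the second case, $T_{\pi,\Omega}w_{j-1}\geq o_j-2\eta\geq w_j-6\eta$, and this case occurs at most $k$ times. A step with a failed estimate loses at most $1+\max\Omega$. Summing along the trajectory, the value is at least $w_k-(6k+1+\max\Omega)\eta$. By convexity, charging $\Omega$ on the action distribution averaged over the estimates can only increase this value. It remains to take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:override}]
The truncation in the proof of Prop.~\ref{prop:tree} changes the value of every policy by at most $2/R$, so it is enough to treat tree problems. Take $\Omega(\pi)=\delta(1-\min_a\pi(a)/\mu(a))$. It is at least $\frac\delta2\|\pi-\mu\|_1$, so $\kappa=\infty$. Writing $\pi=(1-p)\mu+p\nu$ with $\nu\in\Delta_\A$ and $p=\Omega(\pi)/\delta$ shows that $\Omega^*(q)=\max(\langle\mu,q\rangle,\max_aq(a)-\delta)$. Eq.~\eqref{eq:budget} becomes
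\[
w_j=\max\big(T_\mu w_j,\ \max_aq_{w_{j-1}}(\cdot,a)-2\delta\big).
\]
So $w_k$ is the value with $k$ overrides that cost $2\delta$ each, which is within $2k\delta$ of the target. It is cheap for every $\delta>0$, and the target is cheap as a uniform limit.
\end{proof}

\section{Proofs of section~\ref{sec:lower}}
\label{appx:D}

We first compute the effect of the secret on the value.

\begin{proof}[Proof of Lemma~\ref{lemma:gap}]
All limits are along a sequence $\pi\to\mu$ such that $\Omega(\pi)/\chi^2\to\kappa$. We start with an ideal problem, without discount, in which fresh labels are drawn and shown to the agent on arrival at each node. Let $z_j(\iota)$ be its optimal regularized value at the start of round $j$ with type $\iota$, averaged over the label $\xi^1$ of the starting node. Set $z_0(\iota)=\iota$ and $d_j=z_j(1)-z_j(0)$. Round $j$ is then a control problem with terminal payoff $z_{j-1}(0)+d_{j-1}\min(x,1)$. We assume inductively that $d_{j-1}>0$.

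With type $0$, the score is a martingale under every policy, since $\xi^0(u')$ is drawn after the action. As $\Omega\geq0$, this gives $z_j(0)\leq z_{j-1}(0)+d_{j-1}x_j$.

With type $1$, play $\pi$ when $\xi^1(u)=1$, and $\mu$ otherwise. The expected regularization cost of the round tends to $\kappa\lambda_j/2$. We have $\E_\mu[h]=0$ and $\E_\pi[h]=\E_\mu[h^2]=\chi^2$. The increments of $\ln x$ are thus i.i.d.\ and of size $O(\chi)$, with mean $\frac12(\alpha_j-\alpha_j^2)\chi^2+O(\chi^3)$ and variance $\alpha_j^2\chi^2+O(\chi^3)$. By the central limit theorem, the final score converges in law to $x_je^{Z_j}$, where $Z_j$ is Gaussian with mean $\frac12\lambda_j(\alpha_j-\alpha_j^2)$ and variance $\lambda_j\alpha_j^2$. Let
\[
\Phi_j=\E[\min(x_je^{Z_j},1)]-x_j.
\]
Whenever $\Phi_j>0$, we obtain
\begin{equation}
\label{eq:gaprec}
\liminf d_j\geq\Phi_j\liminf d_{j-1}-\kappa\lambda_j/2.
\end{equation}

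If $\kappa=0$, take $\alpha_j=\frac12$, then $x_j$ small and $\lambda_j$ large. As $Z_j$ has mean $\lambda_j/8$ and variance $\lambda_j/4$, $\Phi_j$ can be made arbitrarily close to $1$. So $\liminf d_k>d$ can be achieved for any $d<1$.

If $0<\kappa<\infty$, take $x_j=\frac12$ and $\alpha_j>2\kappa/\liminf d_{j-1}$. We have $\E[e^{Z_j}]=e^{\alpha_j\lambda_j/2}$, and the Gaussian tail gives $\E[(\frac12e^{Z_j}-1)_+]=o(\lambda_j)$ as $\lambda_j\to0$. So $\Phi_j=\alpha_j\lambda_j/4+o(\lambda_j)$, and the right-hand side of Eq.~\eqref{eq:gaprec} is positive for $\lambda_j$ small enough. Choosing the parameters successively for $j=1,\dots,k$ gives $\liminf d_k>d$ for some $d>0$.

We now return to the actual MDP, whose rewards are at depth $D=O(\chi^{-2})$. Values lie in $[0,1]$ and $\Omega^*$ is $1$-Lipschitz, so discounting changes the value by at most $D/H$. This is arbitrarily small if $H=C'/\chi^2$ with $C'$ large. Without discount, let $\varepsilon_t$ be the largest expected absolute difference between the value of a node of depth $t$ and the ideal value given the labels on its path. The labels of the $B$ successors of a state-action pair are i.i.d., so the average of their ideal values is within $B^{-1/2}$ of its mean, in expectation. Hence $\varepsilon_t\leq|\A|(\varepsilon_{t+1}+B^{-1/2})$ and $\varepsilon_D=0$, so $\varepsilon_0\to0$ as $B\to\infty$. The claim follows with $z=\frac12(z_k(0)+z_k(1))$, after dropping the first terms of the sequence.
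\end{proof}

Next, we couple the two types of a round.

\begin{proof}[Proof of Lemma~\ref{lemma:sim}]
Fix the types of round $j$. The copies of this round that start at different nodes use independent labels, and we treat each of them separately. Repeated queries receive the stored answer. Let $\Delta=3\alpha_j\|h\|_\infty=O(\chi)$. We may assume that $\Delta\leq1$.

For a given copy, we draw labels when they are first needed, and we maintain the scores $x^0$ and $x^1$ that the two types would produce. We draw $\xi^1$ at the starting node beforehand. When a new end node is queried, its path leaves the explored subtree through some transition $(u,a,u')$. There, $\xi^1(u)$ is already fixed, and we draw $\xi^0(u')$. For each later transition $(y,a',y')$ of the path, we draw \emph{one} uniform sign and use it both as $\xi^1(y)$ and as $\xi^0(y')$. Finally, we draw $U$ at the end node.

For either type, each label that it uses is drawn once, with its correct law, independently of the other labels of that type and of the earlier answers. Answering with the outcome of the true type is therefore an exact simulation.

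Along the new part of the path, $\ln x^1-\ln x^0$ changes only at the first transition, and by at most $\ln\frac{1+\Delta/3}{1-\Delta/3}\leq\Delta$. After $i$ queries to the copy, we thus have $|\ln x^1-\ln x^0|\leq i\Delta$ at all its explored nodes. The map $t\mapsto\min(e^t,1)$ is $1$-Lipschitz. So, given the whole past, the two outcomes of the $i$-th query differ with probability at most $i\Delta$.

As long as the outcomes agree, we answer without knowing the type. We query the type at the first disagreement, or once the copy has received $I=\lceil\Delta^{-1/2}\rceil$ queries, and we use it from then on. Each query to an outcome triggers the first event with conditional probability at most $I\Delta\leq2\sqrt\Delta$. The second event occurs at most once per $I$ queries. The expected number of queries to types is therefore at most $3\sqrt\Delta\,Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
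For the first claim, fix $0<\nu<1-2\epsilon$. Consider a chain of $L=\lfloor\nu H\rfloor$ states followed by an absorbing state, where actions have no effect. Either all rewards are zero, or one uniformly chosen state of the chain has reward $1$. The regularized value is $0$ in the first case, and at least $\gamma^L\geq1-\nu>2\epsilon$ in the second. With $N$ calls, the two cases can be coupled to give the same observations except with probability $N/L$. Hence $N\geq L/3$.

For the second claim, run a planner with $N$ calls and accuracy $\epsilon<d/2$ on the MDPs of Lemma~\ref{lemma:gap}. They satisfy $r\geq0$ and $v_*\leq1$ for all labels. Comparing the output with $z$ recovers the secret with probability at least $0.99\cdot\frac23>0.6$. The transitions do not depend on the labels, so each call can be answered with at most one query to an outcome of round $1$.

The types of round $j$ are the outcomes of round $j+1$, or the secret if $j=k$. Applying Lemma~\ref{lemma:sim} $k$ times gives an algorithm that has the same success probability and reads the secret with probability $O(\chi^{k/2})N$. Its success probability is at most $\frac12$ plus this quantity. As $H=C'/\chi^2$, $N$ is at least a constant times $H^{k/4}$, along a sequence of horizons that tends to infinity.
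\end{proof}

\end{document}
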